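# Index Policies with Optimal Loss Exponent for Routing with Delay to Identical or Amply Buffered Parallel Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the routing of Bernoulli arrivals to $N$ finite buffers with geometric servers, when the router sees each queue length several periods late but remembers where it has sent jobs. The aim is to minimize the time-average number of lost jobs. The number of queues and the rates are fixed, with total load below one. The buffer sizes and delays are arbitrary, and $K$ denotes their sum. We give a concave program with value $J$ such that every policy has loss rate at least $e^{-J}/\mathrm{poly}(K)$. We then construct index policies with loss rate at most $\mathrm{poly}(K)\,e^{-J}$ in two cases: (i) identical queues, with any buffer size and any delay; and (ii) queues with different rates, buffers and delays, provided that each buffer is at least its service rate times its delay, and at least a constant times $\log K$. In case (i) the policy uses neither the rates nor the buffer size, and with $O(\log K)$ extra places per buffer it does as well as an optimal policy. In that case we also find the exact delay beyond which queue-length information no longer improves the exponent, and we show that joining the shortest expected queue can lose exponentially more jobs than necessary.

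**Key words:** routing, parallel loss queues, delayed information, index policy, large deviations, effective bandwidth

## 1 Introduction

This paper concerns how to route jobs to parallel loss queues whose lengths are reported with a delay, and how many jobs must be lost because of that delay. The question arises in packet networks and distributed computer systems, where the number of jobs dispatched while a report is in transit can be comparable with the size of a buffer.

Jacko and Niño-Mora (2008) asked for a tractable routing policy that comes close to optimal in such a system. For a one-period delay they computed marginal productivity indices and proposed them as a routing heuristic, leaving its evaluation and longer delays for future work. We take up their third objective, maximization of throughput, for delays of any length. Dynamic programming is impractical here, since the number of states grows exponentially with the delay.

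### 1.1 Model Description

Time consists of periods $t=0,1,\dots$ Queue $n\in\mathcal N:=\{1,\dots,N\}$, where $N\ge2$, has room for $I_n\ge1$ jobs and is observed with a delay of $d_n\ge1$ periods.

Let $A(t)$ indicate an arrival in period $t$, and let $S_n(t)$ indicate a potential service completion at queue $n$. These are independent Bernoulli variables with means $0<\lambda\le1$ and $0<\mu_n<1$. We assume throughout that
$$\lambda<\sum_n\mu_n .$$

Let $u_n(t)$ indicate that a job is sent to queue $n$ in period $t$. Let $b_n(t)$ indicate that this job finds the buffer full and is blocked. The queue lengths obey
$$X_n(t+1)=\big(X_n(t)+u_n(t)-b_n(t)-S_n(t)\big)^+,\qquad X_n(0)=0. \tag{1}$$
All sequences vanish at negative times. We write $x[s,t):=\sum_{s\le j<t}x(j)$, which is zero if $t\le s$.

In period $t$ the router knows the arrivals up to and including $t$, its own earlier decisions, and $X_n(s)$ for $s\le t-d_n$. The class $\Pi$ consists of all policies based on this information. They may randomize and may reject jobs.

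The augmented state of Jacko and Niño-Mora (2008) records which gate was open, but not whether a job passed through it. The two information patterns agree when $\lambda=1$. When $\lambda<1$, our lower bound holds for both, whereas our policies use the record of jobs actually sent.

### 1.2 Performance Objective

The *loss rate* of $\pi\in\Pi$ is
$$L^\pi:=\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi\big[\text{number of jobs rejected or blocked before period }T\big],$$
and $L^*:=\inf_\pi L^\pi$. With finite buffers the time-average number of job completions is $\lambda-L^\pi$, so this is objective (iii) of Jacko and Niño-Mora (2008).

The size of an instance is
$$K:=\sum_n(I_n+d_n)\ge4 .$$
The letters $c$ and $\kappa$ denote positive constants that depend only on $N,\lambda,\mu_1,\dots,\mu_N$. They may change from line to line unless they carry a subscript.

### 1.3 Index Policies

Without delay, joining the shortest nonfull queue is optimal for identical servers (Winston, 1977; Hordijk and Koole, 1990). Overflow asymptotics for shortest-queue routing were obtained by Foley and McDonald (2001) and Ridder and Shwartz (2005).

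With delay, Kuri and Kumar (1995) proved that *Join the Shortest Expected Queue* (JSEQ) minimizes holding costs for two identical infinite-buffer queues when the delay is one period, and that this fails for longer delays. Artiges (1995) established a switching curve for two heterogeneous queues. Lipshutz (2019) posed load balancing with delayed information as an open problem. Work since then includes the heavy-traffic analyses of Atar and Lipshutz (2021), Zhou et al. (2021) and He et al. (2025).

In a related scheduling model, Jagannathan and Modiano (2013) showed that the overflow exponent of serving the longest queue survives infrequent queue-length updates. We know of no earlier work that finds the optimal loss exponent for routing when the delay is comparable with the buffers.

Our indices are built as follows. Choose a *reference drain* $\rho_n(s)\ge0$ for each queue. Start from the last observation $x=X_n(t-d_n)$ and apply
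$$x\leftarrow\big(x+u_n(s)-\rho_n(s)\big)^+,\qquad s=t-d_n,\dots,t-1. \tag{2}$$
We call the result the *projected queue length* $H_n(t)$.

For identical queues we use the **fair-share rule** (FS):

- set $\rho_n(s):=A(s)/N$;
- send an arriving job to a queue of lowest $H_n(t)$.

Thus the router pretends that, in the periods it has not yet seen, each server removed exactly its share of the arrivals. For heterogeneous queues we use constant drains and convert $H_n(t)$ into a risk index, defined in subsection 3.3. In both policies remaining ties go to the lowest label, and no job is rejected.

Routing by an estimate of the current queue length is the idea behind JSEQ and the policies of Atar and Lipshutz (2021). The difference here is that the drain is deliberately not the mean service rate. With a constant drain, bounding $H_n$ limits both the outstanding jobs and the rate at which they are sent, as the capped base-stock policies of Xin (2021) do for inventories.

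### 1.4 Contributions

Section 2 defines an exponent $J$ by a concave program in $2N+1$ variables. Under the assumptions of subsection 1.1, we prove the following.

(i) In every instance, $L^*\ge K^{-\kappa}e^{-J}$ (Theorem 1).

(ii) For identical queues, with any buffer size and delay, $L^{\rm FS}\le K^\kappa e^{-J}$. The same rule attains the optimal exponent at all queue-length levels simultaneously (Theorem 2). The exponent has three regimes, in the last of which observations do not improve it (Corollary 1).

(iii) For heterogeneous queues, a risk index policy has loss rate at most $K^\kappa e^{-J}$ plus an explicit term (Theorem 3). That term vanishes if $I_n\ge\max\{\mu_nd_n,\kappa_1\log K\}$ for all $n$. If the delay is also common to all queues, each period of it costs an explicit number of buffer places (Corollary 2).

(iv) JSEQ can be worse than FS by a factor exponential in the buffer size, even for two identical queues (Proposition 2).

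## 2 The Loss Exponent

We use the effective bandwidth of the arrivals and the effective capacities of the servers (cf. Chang, 1994; Wu and Negi, 2003):
$$B(\theta):=\frac{\log(1-\lambda+\lambda e^{\theta})}{\theta},\qquad C_n(\theta):=-\frac{\log(1-\mu_n+\mu_ne^{-\theta})}{\theta},\qquad\theta>0 .$$
The function $B$ is nondecreasing from $\lambda$ to $1$. The function $\theta C_n(\theta)$ is increasing, strictly concave and zero at the origin. Hence $C_n'<0$, and $C_n$ decreases from $\mu_n$ to $C_n(\infty):=0$. There are therefore unique numbers $0<\theta^\circ<\theta^*$ with
$$B(\theta^*)=\sum_nC_n(\theta^*),\qquad B(\theta^\circ)=\sum_nC_n(N\theta^\circ).$$

**Definition 1 (Loss exponent).** Let
$$J:=\max\ \theta\sum_n\Big[I_n-d_n\big(r_n-C_n(\theta/\alpha_n)\big)^+\Big], \tag{3}$$
where the maximum is over $\theta>0$, probability vectors $\alpha=(\alpha_n)$, and rates $r=(r_n)$ satisfying
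$$0\le r_n\le C_n(\theta),\qquad\sum_nr_n\ge B(\theta). \tag{4}$$

Here $r_n$ will serve as the reference drain of queue $n$, and $\alpha_n$ is that queue's share of the overflow risk. The bracket in (3) is the buffer that remains after a margin is set aside for the unobserved services.

**Lemma 1.**

*(i) Program (3) is concave in $(\theta,\alpha,\theta r)$. It has a maximizer with $\theta\in[\theta^\circ,\theta^*]$, and $\theta^\circ\sum_nI_n\le J\le\theta^*\sum_nI_n$.*

*(ii) If $d_n\equiv d$, then*
$$J=\max_{\theta\le\theta^*,\ \alpha}\ \theta\Big[\sum_nI_n-d\Big(B(\theta)-\sum_nC_n(\theta/\alpha_n)\Big)^+\Big]. \tag{5}$$

*(iii) If the queues are identical, that is, $\mu_n\equiv\mu$, $I_n\equiv I$ and $d_n\equiv d$, then $J$ equals*
$$J(I,d):=\max_{\theta^\circ\le\theta\le\theta^*}\big[N\theta I-d\,\psi(\theta)\big], \tag{6}$$
*where $\psi(\theta):=\log(1-\lambda+\lambda e^\theta)+\log(1-\mu+\mu e^{-N\theta})$.*

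*Proof.* (i) The map $(\theta,\alpha_n)\mapsto\theta C_n(\theta/\alpha_n)$ is the perspective of a concave function, and $\theta B(\theta)$ is convex. This gives concavity.

The constraints (4) force $\theta\le\theta^*$, and the objective is at most $\theta\sum_nI_n$. The point $\theta=\theta^\circ$, $\alpha_n=1/N$, $r_n=C_n(N\theta^\circ)$ is feasible with value $\theta^\circ\sum_nI_n$. We may therefore restrict $\theta$ to $[\theta^\circ,\theta^*]$, and compactness gives a maximizer.

(ii) Under (4),
$$\sum_n\big(r_n-C_n(\theta/\alpha_n)\big)^+\ge\Big(B(\theta)-\sum_nC_n(\theta/\alpha_n)\Big)^+ .$$
Equality holds for a suitable feasible choice of $r_n\in[C_n(\theta/\alpha_n),C_n(\theta)]$.

(iii) By concavity and symmetry, $\alpha_n=1/N$ is optimal in (5). We have $\psi(\theta)=\theta[B(\theta)-NC_1(N\theta)]$. This function is strictly convex with zeros $0$ and $\theta^\circ$, so it is nonnegative on $[\theta^\circ,\theta^*]$. □

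## 3 Results

### 3.1 A Lower Bound and a Pooling Estimate

**Theorem 1.** *For all finite buffer sizes and all delays, every $\pi\in\Pi$ satisfies $L^\pi\ge K^{-\kappa}e^{-J}$.*

The proof is in Appendix B.

The upper bounds rest on two facts from Appendix A. The first compares the true and projected queue lengths. By Lemma A1,
$$X_n(t)\le H_n(t)+\Delta_n(t),\qquad\Delta_n(t):=\max_{0\le k\le d_n}(\rho_n-S_n)[t-k,t). \tag{7}$$
If the variables $\rho_n(s)-S_n(s)$, $s\ge0$, are i.i.d. with logarithmic moment generating function $\Lambda_n$, then
$$\mathbb P\{\Delta_n(t)\ge x\}\le\exp\big(-zx+d_n\Lambda_n(z)^+\big),\qquad z>0,\ x\in\mathbb R. \tag{8}$$

The second fact bounds the sum of the projected queue lengths. It needs only a weak property of the policy.

**Definition 2 (Balanced policy).** Let $h>0$. A policy that sends any job arriving in period $t$ to a queue $n^*(t)$ is *$h$-balanced* if, for all $j$ and $t$,
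$$H_j(t)<H_{n^*(t)}(t)\quad\Longrightarrow\quad H_j(t)\ge2Nh .$$

**Proposition 1.** *There is a constant $\kappa_0$ for which the following holds, whether the buffers are finite or infinite. Take any number $K\ge3+\max_nd_n$ and any $\hat\theta\in[\theta^\circ,\theta^*]$, and put*
$$\theta:=(1-1/K)\hat\theta,\qquad h:=\kappa_0\log K .$$
*Suppose that the policy is $h$-balanced and that either*

*(a) $\mu_n\equiv\mu$, $d_n\equiv d$ and $\rho_n(s)=A(s)/N$; or*

*(b) $\rho_n(s)=r_n$ for $s\ge0$, where $r$ satisfies (4) at $\hat\theta$.*

*Then for every $t$ there is a random variable $Y(t)\ge\sum_nH_n(t)$ with $\mathbb E\,e^{\theta Y(t)}\le K^\kappa$. In case (a), $Y(t)$ depends only on the arrivals and potential services before period $t-d$.*

The last assertion is needed because, under FS, both terms on the right of (7) depend on the recent arrivals.

### 3.2 Identical Queues

Let the queues be identical, with delay $d$ and buffer size $I\le\infty$. For an integer $1\le y\le I$, define $L_y^\pi$ as $L^\pi$ was defined, but counting the jobs that are rejected or find at least $y$ jobs in their queue. For finite $I$ we have $L_I^\pi=L^\pi$.

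**Theorem 2.** *For identical queues, every delay $d$ and every integer $1\le y\le I$,*
$$(y+d)^{-\kappa}e^{-J(y,d)}\ \le\ \inf_{\pi\in\Pi}L_y^\pi\ \le\ L_y^{\rm FS}\ \le\ (y+d)^{\kappa}e^{-J(y,d)} .$$
*In particular, $L^{\rm FS}\le(I+d)^{2\kappa}L^*$ when $I$ is finite.*

*Proof.* The lower bound is Theorem 1 with $y$ in place of $I$. Appendix B covers this version.

For the upper bound, put $K:=N(y+d)$ and let $\hat\theta$ attain $J(y,d)$ in (6). FS is $h$-balanced for every $h$, so Proposition 1(a) applies. The chosen queue has $H_{n^*}(t)\le Y(t)/N$. By (7), a job arriving in period $t$ can find $y$ or more jobs only if
$$\Delta_n(t)\ge y-Y(t)/N\quad\text{for some }n .$$

Each $\Delta_n(t)$ depends only on the arrivals and potential services in periods $t-d,\dots,t-1$, and so is independent of $Y(t)$. Moreover $\Lambda_n(N\theta)=\psi(\theta)$. Conditioning on $Y(t)$ and using (8) with $z=N\theta$, we bound the probability of the displayed event by
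$$N\,\mathbb E\big[e^{\theta Y(t)}\big]\exp\big(-N\theta y+d\,\psi(\theta)^+\big).$$
Finally, $\psi(\theta)^+\le\psi(\hat\theta)$, and $N\theta y\ge N\hat\theta y-\theta^*$ because $Ny\le K$. The probability is therefore at most $K^\kappa e^{-J(y,d)}$ for every $t$. □

Let RR denote round robin, which assigns the arriving jobs cyclically and uses no observations.

**Corollary 1.** *Consider identical queues with finite $I$.*

*(i) FS with buffers of size $I+\lceil\kappa\log(I+d)\rceil$ has a loss rate no larger than that of any policy with buffers of size $I$.*

*(ii) Put $\underline d:=NI/\psi'(\theta^*)$ and $\overline d:=NI/\psi'(\theta^\circ)$. Then*
$$J(I,d)=\begin{cases}N\theta^*I-d\,\psi(\theta^*),& d\le\underline d,\\[2pt] N\theta_dI-d\,\psi(\theta_d),\ \text{ where }\psi'(\theta_d)=NI/d,&\underline d<d<\overline d,\\[2pt] N\theta^\circ I,& d\ge\overline d,\end{cases}$$
*and $J(I,d)>N\theta^\circ I$ if and only if $d<\overline d$.*

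*(iii) $(2I)^{-\kappa}e^{-N\theta^\circ I}\le L^{\rm RR}\le Ne^{-N\theta^\circ(I-1)}$.*

*Proof.* (i) By (6), $J(I+j,d)\ge J(I,d)+N\theta^\circ j$. When $j$ is a large enough multiple of $\log(I+d)$, this gain absorbs both polynomial factors in Theorem 2.

(ii) The objective in (6) is strictly concave, with derivative $NI-d\psi'(\theta)$, and $\psi'(\theta^\circ)>0$.

(iii) RR is admissible for every delay, so the lower bound follows from Theorem 1 with $d=\lceil\overline d\,\rceil$. Under RR we have $u_n[s,t)\le1+A[s,t)/N$. Hence (1) gives
$$X_n(t)\le1+\max_{0\le s\le t}(A/N-S_n)[s,t).$$
Since $\psi(\theta^\circ)=0$, the martingale maximal inequality yields $\mathbb P\{X_n(t)\ge I\}\le e^{-N\theta^\circ(I-1)}$. □

As the delay grows, the optimal exponent thus starts from the pooled value $N\theta^*I$, falls linearly, bends, and reaches the round-robin value at the finite delay $\overline d$. FS attains the exponent in all three regimes without knowing which one applies.

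### 3.3 Heterogeneous Queues

Fix a maximizer $(\hat\theta,\alpha,r)$ of (3), and compute $H_n(t)$ with the constant drains $r_n$. Define the *risk index*
$$\nu_n(x):=\inf_{z>0}\ z\Big[x-I_n+d_n\big(r_n-C_n(z)\big)^+\Big]\in[-\infty,0]. \tag{9}$$
It is nondecreasing in $x$. With $h=\kappa_0\log K$, set
$$m:=\max_n\nu_n(2Nh).$$
The **risk index policy** (RI) sends an arriving job to a queue with the lexicographically lowest pair
$$\big(\max\{\nu_n(H_n(t)),m\},\ H_n(t)\big).$$

**Theorem 3.** *For all finite buffer sizes and all delays, $L^{\rm RI}\le K^\kappa e^{-J}+e^m$. Consequently $L^{\rm RI}\le K^\kappa L^*$ whenever $m\le-J$.*

*Proof.* If $H_j(t)<2Nh$, the first component of the pair of queue $j$ takes its least possible value $m$. No queue with a larger projected length can then be chosen. So RI is $h$-balanced, and Proposition 1(b) applies.

The vector $H(t)$ is determined by the arrivals and by the variables $S_n(s)$ with $s<t-d_n$. It is therefore independent of every $\Delta_n(t)$. Here $\Lambda_n(z)=z(r_n-C_n(z))$, so (7)–(9) give
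$$\mathbb P\{X_n(t)\ge I_n\mid H(t)\}\le e^{\nu_n(H_n(t))} .$$
The chosen queue satisfies $\nu_{n^*}(H_{n^*}(t))\le\max\{m,\min_n\nu_n(H_n(t))\}$. Hence the probability of a loss in period $t$ is at most
$$e^m+\mathbb E\exp\big(\min_n\nu_n(H_n(t))\big).$$

Let $\theta=(1-1/K)\hat\theta$ and $\alpha_n':=(1-1/K)\alpha_n+1/(NK)$. Then $\alpha'$ is a positive probability vector, and $\theta/\alpha_n'\le\hat\theta/\alpha_n$. Taking $z=\theta/\alpha_n'$ in (9), we obtain
$$\begin{aligned}\min_n\nu_n(H_n(t))&\le\sum_n\alpha_n'\,\nu_n(H_n(t))\\&\le\theta\sum_n\Big[H_n(t)-I_n+d_n\big(r_n-C_n(\hat\theta/\alpha_n)\big)^+\Big]\\&\le\theta Y(t)-(1-1/K)J .\end{aligned}$$
Since $J/K\le\theta^*$, Proposition 1 proves the first claim. The second follows from Theorem 1. □

**Corollary 2.** *There is a constant $\kappa_1$ such that, if $I_n\ge\max\{\mu_nd_n,\kappa_1\log K\}$ for all $n$, then*
$$K^{-\kappa}e^{-J}\le L^*\le L^{\rm RI}\le K^\kappa e^{-J}.$$
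*If in addition $d_n\equiv d$, then*
$$J=\theta^*\Big(\sum_nI_n-\delta d\Big),\qquad\delta:=B(\theta^*)-\max_\alpha\sum_nC_n(\theta^*/\alpha_n)>0 .$$

*Proof.* Since $r_n\le C_n(\theta^\circ)<\mu_n$, a large enough $\kappa_1$ gives
$$I_n-r_nd_n\ge\big(1-C_n(\theta^\circ)/\mu_n\big)I_n>2Nh .$$
Letting $z\to\infty$ in (9) shows that $m=-\infty$. Theorems 1 and 3 now give the first claim.

For the second claim, let $\lambda^*$ be the derivative of the convex function $\theta B(\theta)$ at $\theta^*$, and put $x:=1-e^{-\theta^*}$. A direct calculation and the definition of $\theta^*$ give
$$1-\lambda^*x=e^{-\theta^*B(\theta^*)}=\prod_n(1-\mu_nx)\ge1-x\sum_n\mu_n .$$
Thus $d\lambda^*\le d\sum_n\mu_n\le\sum_nI_n$. Each $\theta C_n(\theta/\alpha_n)$ is nondecreasing in $\theta$. The objective in (5) is therefore nondecreasing on $(0,\theta^*]$ for every $\alpha$, and we may take $\theta=\theta^*$. Finally, $\delta>0$ because every $\alpha$ has a component below one. □

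In this range, each period of delay has the same effect on the optimal exponent as removing $\delta$ places from the total buffer space.

### 3.4 Further Remarks

JSEQ sends a job to a queue that minimizes the conditional expectation of $X_n(t)$ given the router's information. It reacts too little to an observed backlog, because it expects that backlog to have drained.

**Proposition 2.** *Consider two identical queues with $\lambda=0.01$, $\mu=0.9$ and $d=3I/2$. For all sufficiently large even $I$ and any tie-breaking rule, $L^{\rm JSEQ}\ge e^{I}L^{\rm FS}$.*

*Proof.* Divide time into blocks of $4I+d+1$ periods, and consider the following event in a block.

- The first $2I+d$ periods have no arrivals, and each server has at least $I$ potential services in the first $2I$ of them.
- Label the remaining periods $0,\dots,2I$. Each has an arrival, and the queue that receives the job of period $0$ has no potential service in periods $0,\dots,2I-1$.

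Whatever the past, this event has probability $(1-o(1))\,0.99^{7I/2}\,0.01^{2I+1}\,0.1^{2I}$. On it, both queues are empty at times $-d,\dots,0$.

We claim that JSEQ alternates between the queues on this event. Suppose it has done so in periods $0,\dots,t-1$, where $1\le t\le2I$. Both observed lengths $X_n(t-d)$ are then at most $I/4+1$. Given the router's information, the last $d$ potential services are i.i.d. with mean $0.9$.

The queue that received the job of period $t-1$ has conditional expected length at least $0.1$. The other queue received at most $\lfloor k/2\rfloor$ jobs in the last $k$ periods, for each $k\le d$. Its length is therefore at most
$$\big(I+1-S_n[t-d,t)\big)^++\max_{0\le j\le d/2}\big(j-S_n[t-2j,t)\big).$$
The first term has conditional mean $o(1)$, because $0.9d=1.35I$. The process $81^{\,j-S_n[t-2j,t)}$ is a martingale in $j$, so the second term has conditional mean at most $\sum_{i\ge1}81^{-i}=1/80$. For large $I$ the total is below $0.1$, which proves the claim.

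The job of period $2I$ therefore finds $I$ jobs in its queue and is lost. It follows that $L^{\rm JSEQ}\ge e^{-13.86I}$ for large $I$.

Now take $\theta=\log9000$. Since $90.99\cdot0.1001^2<1$, we have $\theta<\theta^*$. Also $0<\psi(\theta)<\log9.1$, so $\theta>\theta^\circ$. By (6),
$$J(I,d)\ge(2\log9000-1.5\log9.1)I>14.89I,$$
and Theorem 2 completes the proof. □

Theorem 1 also bears on the second-order indices conjectured by Jacko and Niño-Mora (2008, Section 5.1) for a one-period delay. Take $N=2$, $\lambda=\mu_1=\mu_2=\mu$ and $I_2=2I_1$. At observed length $i$, all their formulas have the form $i^2/(2\mu(1-\mu))+O(i+1)$, including the one for a full buffer.

Routing to the lowest such index thus keeps queue 2 below $I_1+O(1)$. Theorem 1, applied with the second buffer truncated there, limits the exponent of that policy to $2\theta^*I_1+O(\log I_1)$. By Corollary 2, RI attains $3\theta^*I_1-O(\log I_1)$.

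## 4 Conclusions

For fixed rates and total load below one, we have determined the minimum loss rate under delayed information up to a factor polynomial in the buffers and delays, and attained it with index policies. The result covers identical queues with any delay, and heterogeneous queues under the buffer condition of Corollary 2 or the weaker condition $m\le-J$.

We do not claim that $J$ is attainable in the remaining heterogeneous instances. Nor have we found the optimal exponent when $\lambda<1$ and the router does not see the recent arrivals. The degrees of the polynomial factors depend on $N$ and on the rates, and have not been optimized.

## A Analysis of the Projected Queue Lengths

### A.1 Preliminaries

For $0\le\sigma\le t$, define
$$W_n(\sigma,t):=(u_n-\rho_n)[\sigma,t)+(\rho_n-S_n-b_n)[\sigma,t-d_n).$$

**Lemma A1.**

*(i) $H_n(t)=\max_{0\le\sigma\le t}W_n(\sigma,t)$.*

*(ii) If $\sigma\le s\le t$ and $\tau:=\max\{\sigma,s-d_n\}$, then*
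$$W_n(\sigma,t)-W_n(\sigma,s)\le(u_n-\rho_n)[s,t)+(\rho_n-S_n)[\tau,t-d_n).$$

*(iii) Inequalities (7) and (8) hold.*

*Proof.* (i) By (1) and (2), $H_n(t)$ is the value at time $t$ of a Lindley recursion started from zero. Its increments are $u_n-b_n-S_n$ before period $t-d_n$ and $u_n-\rho_n$ from then on. Their sum over $[\sigma,t)$ is $W_n(\sigma,t)$.

(ii) Subtract the two definitions and use $b_n\ge0$.

(iii) By (1), $X_n(t)=\max_\sigma(u_n-b_n-S_n)[\sigma,t)$. The term indexed by $\sigma$ is at most
$$W_n(\sigma,t)+(\rho_n-S_n)[\max\{\sigma,t-d_n\},t),$$
which gives (7). For (8), apply the maximal inequality to the martingale
$$\exp\big(z(\rho_n-S_n)[t-k,t)-k\Lambda_n(z)\big),\qquad0\le k\le\min\{d_n,t\}.\qquad\square$$

### A.2 A Sample-Path Bound

We now bound $\sum_nH_n(t)$ by a quantity that involves no routing decisions. For $0\le s<t$, define
$$G(s,t):=\max_{M,\tau}\Big\{\sum_{n\in M}(\rho_n-S_n)[\tau_n,t-d_n)+\mathbf 1\{M=\mathcal N\}\Big(A-\sum_n\rho_n\Big)[s,t)\Big\}. \tag{10}$$
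The maximum is over nonempty sets $M\subseteq\mathcal N$ and integers $\tau_n\in[s-d_n,s]$, $n\in M$. Next let
$$Z(t):=\max_{k\ge0}\ \max_{0\le t_0<\dots<t_k=t}\ \sum_{i=1}^k\big[G(t_{i-1},t_i)-h+1\big],$$
where the sum is zero for $k=0$.

**Lemma A2.** *Under an $h$-balanced policy, $\sum_nH_n(t)\le Z(t)+N^2h$ on every sample path.*

*Proof.* Let $\phi_k:=k(2N-k)h$. The increments $\phi_k-\phi_{k-1}=(2N-2k+1)h$, for $1\le k\le N$, lie in $[h,(2N-1)h]$ and decrease by $2h$ at each step. Define
$$V_M(t):=\sum_{n\in M}H_n(t)-\phi_{|M|},\qquad V(t):=\max_{M\subseteq\mathcal N}V_M(t).$$
Then $V(t)\ge V_\emptyset(t)=0$ and $V(0)=0$. Also $\sum_nH_n(t)\le V(t)+N^2h$.

It suffices to show that, whenever $V(t)>0$, there is an $s\in[0,t)$ with
$$V(t)\le V(s)+G(s,t)-h+1. \tag{11}$$
Iterating (11) until $V$ vanishes then gives $V(t)\le Z(t)$.

Let $M\ne\emptyset$ attain $V(t)$. For $n\in M$, let $\sigma_n$ attain the maximum in Lemma A1(i). Removing $n$ from $M$ cannot increase $V_M(t)$, so $H_n(t)\ge h$ and hence $\sigma_n<t$. Put $\sigma:=\max_{n\in M}\sigma_n$ and
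$$F(s):=\sum_{n\in M}W_n(\sigma_n,s)-\phi_{|M|},\qquad\sigma\le s\le t .$$
Then $F(t)=V(t)$ and $F(s)\le V_M(s)$.

Call $s\in[\sigma,t)$ *marked* if $s=\sigma$, or if $M\ne\mathcal N$ and $n^*(s)\in M$. We claim that every marked $s$ satisfies
$$F(s)\le V(s)-h. \tag{12}$$

If $s=\sigma$, choose $j\in M$ with $\sigma_j=s$. Then $W_j(\sigma_j,s)=0$, so $F(s)\le V_{M\setminus\{j\}}(s)-h$.

Otherwise, let $i:=n^*(s)\in M$ and choose $j\notin M$. There are two cases.

- If $H_j(s)\ge H_i(s)$, then
$$V_{M\cup\{j\}}(s)+V_{M\setminus\{i\}}(s)=2V_M(s)+H_j(s)-H_i(s)+2h\ge2\big(V_M(s)+h\big).$$
- If $H_j(s)<H_i(s)$, then $H_j(s)\ge2Nh$ because the policy is $h$-balanced. Thus $V_{M\cup\{j\}}(s)\ge V_M(s)+h$.

In both cases $V(s)\ge V_M(s)+h$, which proves (12).

Now let $s$ be the last marked period. By Lemma A1(ii), with $\tau_n:=\max\{\sigma_n,s-d_n\}\in[s-d_n,s]$,
$$F(t)-F(s)\le\sum_{n\in M}(u_n-\rho_n)[s,t)+\sum_{n\in M}(\rho_n-S_n)[\tau_n,t-d_n).$$
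If $M=\mathcal N$, the first sum equals $(A-\sum_n\rho_n)[s,t)$. If $M\ne\mathcal N$, no job is sent to $M$ in periods $s+1,\dots,t-1$, so the first sum is at most $1$. Hence $F(t)-F(s)\le G(s,t)+1$. Together with (12), this gives (11). □

### A.3 Proof of Proposition 1

Put $Y(t):=Z(t)+N^2h$, which dominates $\sum_nH_n(t)$ by Lemma A2.

*Independence.* The variable $G(s,t)$ is a function of $\omega(s),\dots,\omega(t-1)$, where
$$\omega(j):=\Big(\big(\rho_n(j-d_n)-S_n(j-d_n)\big)_{n\in\mathcal N},\ A(j)-\sum_n\rho_n(j)\Big).$$
In case (b) the vectors $\omega(j)$ are independent. In case (a) the last coordinate is zero, and the others depend only on period $j-d$. So the vectors are again independent, and $Y(t)$ depends only on periods before $t-d$. In both cases the values of $G$ on disjoint intervals are independent.

*One interval.* The derivatives $C_n'$ are bounded away from zero on $[\theta^\circ/2,\theta^*]$. Therefore
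$$\gamma:=\theta\min_n\big[C_n(\theta)-C_n(\hat\theta)\big]\ge c/K .$$

In case (a), we have $B(\hat\theta)\le NC_1(\hat\theta)$. For any set $M'$ of $k\ge1$ queues and any period $j\ge0$, it follows that
$$\log\mathbb E\exp\Big(\theta\sum_{n\in M'}\big(A(j)/N-S_n(j)\big)\Big)=k\theta\Big[\frac{B(k\theta/N)}N-C_1(\theta)\Big]\le-\gamma .$$

In case (b), the constraints (4) give, for $j\ge0$,
$$\mathbb E\,e^{\theta(r_n-S_n(j))}\le e^{-\gamma},\qquad\mathbb E\,e^{\theta(A(j)-\sum_nr_n)}\le1 .$$

Fix $(M,\tau)$ in (10). In either case, the exponential moment at $\theta$ of the expression in braces is a product of factors that are at most one. For any fixed $n\in M$, each period in $[s,t-d_n)$ contributes a factor at most $e^{-\gamma}$. The moment is thus at most $e^{-\gamma(t-s-K)^+}$.

There are at most $\prod_n(d_n+2)\le K^N$ pairs $(M,\tau)$. Hence, for every $t$,
$$\sum_{s=0}^{t-1}\mathbb E\,e^{\theta G(s,t)}\le K^N(K+1/\gamma)\le(1+1/c)K^{N+1}.$$

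*All intervals.* Since $\theta\ge\theta^\circ/2$ and $K\ge4$, we can choose the constant $\kappa_0$ so that
$$e^{\theta(h-1)}\ge2(1+1/c)K^{N+1}.$$
Bound $e^{\theta Z(t)}$ by the sum of the corresponding exponentials over all $k$ and $t_0<\dots<t_k=t$. Use independence, and sum successively over $t_0,t_1,\dots,t_{k-1}$. This gives
$$\mathbb E\,e^{\theta Z(t)}\le\sum_{k\ge0}2^{-k}=2 .$$
Consequently $\mathbb E\,e^{\theta Y(t)}\le2e^{\theta^*N^2h}\le K^\kappa$. □

## B Analysis of the Lower Bound

### B.1 Forcing a Loss

The next lemma first overloads the whole system while the router can observe it. It then slows down a single server, chosen in response to the router's decisions, during that server's unobserved periods. Write $p(i;j,q)$ for the probability that a binomial variable with $j$ trials and success probability $q$ equals $i$.

**Lemma B1.** *Let $k\ge1$ and $T,a,s_n,w_n,e_n\ge0$ be integers with $e_n\le\min\{T,d_n\}$ and*
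$$k+a>\sum_n(I_n+s_n+w_n).$$
*Then every $\pi\in\Pi$ satisfies*
$$L^\pi\ge\frac{\big(\lambda\prod_n(1-\mu_n)\big)^k}{k+T}\;p(a;T,\lambda)\prod_np(s_n;T-e_n,\mu_n)\;\min_np(w_n;e_n,\mu_n).$$

*Proof.* Consider a block of periods $[t_0,t)$ of length $k+T$. Let $\mathcal E$ be the event that

- each of its first $k$ periods has an arrival and no potential service;
- $A[t-T,t)=a$;
- $S_n[t-T,t-e_n)=s_n$ for all $n$.

The event $\mathcal E$ and all decisions before period $t$ are jointly independent of the variables $S_n(j)$ with $t-e_n\le j<t$, $n\in\mathcal N$.

On $\mathcal E$, either a job of the block is rejected, or some queue has $u_n[t_0,t)>I_n+s_n+w_n$. In the latter case take the least such $n$. With conditional probability $p(w_n;e_n,\mu_n)$ we have $S_n[t-e_n,t)=w_n$, and then
$$u_n[t_0,t)-S_n[t_0,t)>I_n .$$
This forces some job of the block to find at least $I_n$ jobs in queue $n$. Indeed, if no earlier job did, then none of them was blocked, and by (1) the last job sent there finds at least $I_n$.

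The bound holds in every block, and averaging over consecutive blocks proves the lemma. □

The proof exhibits a job that is rejected or finds at least $I_n$ jobs, and it remains valid if the actual buffers are larger than $I_n$. Everything below therefore also applies to $L_y^\pi$, with $y$ in place of $I_n$.

### B.2 Choice of the Parameters

Let $D(x\|q)$ be the relative entropy between Bernoulli laws with means $x$ and $q$. For real $0\le i\le j$, put $\ell_q(j,i):=jD(i/j\,\|\,q)$, with $\ell_q(0,0):=0$. This function is jointly convex. When $\lambda=1$ we restrict $\ell_\lambda(T,a)$ to $a=T$, where it vanishes.

Consider the convex program
$$\begin{aligned}J':=\inf\quad&\ell_\lambda(T,a)+\sum_n\ell_{\mu_n}(T-e_n,s_n)+v\\ \text{subject to}\quad&a\ge\sum_n(I_n+s_n+w_n),\\&\ell_{\mu_n}(e_n,w_n)\le v,\qquad n\in\mathcal N.\end{aligned} \tag{13}$$
Its variables are real, with $0\le e_n\le\min\{T,d_n\}$, $0\le a\le T$, $0\le s_n\le T-e_n$ and $0\le w_n\le e_n$.

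**Lemma B2.** *Program (13) has a feasible point with objective at most $J+1$ and $T\le\kappa K$.*

*Proof.* The value $J'$ is finite and nonnegative. Slater's condition holds: take $a=T>\sum_nI_n$, $e=s=w=0$ and $v=1$. So there are multipliers $\theta\ge0$ and $\alpha_n\ge0$ for the displayed constraints such that $J'$ is the infimum of the Lagrangian. Finiteness in $v$ forces $\sum_n\alpha_n=1$.

If $\theta=0$, that infimum is $0\le J$. Suppose $\theta>0$. Legendre duality for Bernoulli laws gives
$$\min_a\big[\ell_\lambda(T,a)-\theta a\big]=-T\theta B(\theta),\qquad\min_w\big[\beta\,\ell_{\mu_n}(j,w)+\theta w\big]=j\theta C_n(\theta/\beta)$$
for every $\beta\ge0$. Writing $f_n:=T-e_n$, we see that $J'$ is the infimum of
$$\theta\Big\{\sum_nI_n-TB(\theta)+\sum_n\big[f_nC_n(\theta)+e_nC_n(\theta/\alpha_n)\big]\Big\} \tag{14}$$
over $T\ge0$, $f_n\ge0$ and $0\le e_n\le d_n$, subject to $T-e_n-f_n=0$.

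This is a linear program with finite value. Give its equality constraints optimal multipliers $\theta r_n$. Then $J'$ is the infimum, without those constraints, of
$$\theta\Big\{\sum_nI_n+T\Big(\sum_nr_n-B(\theta)\Big)+\sum_nf_n\big(C_n(\theta)-r_n\big)+\sum_ne_n\big(C_n(\theta/\alpha_n)-r_n\big)\Big\}.$$
Finiteness forces $\sum_nr_n\ge B(\theta)$ and $r_n\le C_n(\theta)$, and the infimum is then the objective of (3). Replacing $r_n$ by $r_n^+$ preserves these constraints and that objective. Hence $J'\le J$.

Choose a feasible point with objective at most $J+1$. By weak duality, its objective is at least (14) evaluated with $\theta=\theta^\circ$ and $\alpha_n=1/N$. Thus
$$J+1\ge\theta^\circ\Big\{T\Big(\sum_nC_n(\theta^\circ)-B(\theta^\circ)\Big)-\sum_nd_n\Big\}.$$
The coefficient of $T$ is a positive constant and $J\le\theta^*K$, so $T\le\kappa K$. □

### B.3 Proof of Theorem 1

For integers $0\le i\le j$, the bound on the probability of a type class (Cover and Thomas, 2006, Theorem 11.1.4) states that
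$$p(i;j,q)\ge(j+1)^{-2}e^{-\ell_q(j,i)}. \tag{15}$$

Take the point given by Lemma B2, and write
$$a=xT,\qquad s_n=y_n(T-e_n),\qquad w_n=z_ne_n,$$
with $x,y_n,z_n\in[0,1]$. Define integers
$$T':=\lfloor T\rfloor,\quad e_n':=\lfloor e_n\rfloor,\quad a':=\lfloor xT'\rfloor,\quad s_n':=\lfloor y_n(T'-e_n')\rfloor,\quad w_n':=\lfloor z_ne_n'\rfloor .$$
Then $a'>a-2$, $s_n'<s_n+1$ and $w_n'\le w_n$. So these integers satisfy the hypotheses of Lemma B1 with $k=N+2$.

It remains to bound the effect of rounding on each term $\ell_q$ with $0<q<1$.

- Changing the number of trials by less than one, at a fixed success fraction, changes the term by $O(1)$, since $D(\cdot\|q)$ is bounded.
- Changing the number of successes by less than one, with $j\ge1$ trials, changes it by at most $1+\log j+|\log(q/(1-q))|$. This uses the modulus of continuity $\epsilon\log(e/\epsilon)$ of the binary entropy.

If $\lambda=1$, then $a'=T'$ and the arrival term remains zero.

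Since $T\le\kappa K$, we obtain
$$\ell_\lambda(T',a')+\sum_n\ell_{\mu_n}(T'-e_n',s_n')+\max_n\ell_{\mu_n}(e_n',w_n')\le J+\kappa\log K .$$
Lemma B1 and (15) now give $L^\pi\ge K^{-\kappa}e^{-J}$ for every $\pi\in\Pi$. □
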